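# WORKING SET SIZE IN FUZZY SUPPORT VECTOR MACHINES: THE LIMITS OF THE KIKKAWA-SUZUKI CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chaudhary suggested that the Kikkawa-Suzuki condition could extend the fixed point theory of Fuzzy Support Vector Machines (FSVMs) from projected gradient steps to steps of sequential minimal optimisation (SMO). We show that it cannot. Suppose there are $N$ training points, memberships lie in $[\sigma,1]$, and the smaller class has $M$ points. Consider any multi-valued operator on the dual feasible region that has a fixed point and changes at most $q$ coordinates per step. If it satisfies the Kikkawa-Suzuki condition in the Euclidean metric, with the usual thresholds, then $q>8\sigma M/5$. For the standard SVM with balanced classes, $q>4N/5$. SMO steps are excluded on every instance with $N\ge3$. Under the weaker max form of the condition used by Chaudhary, $q\ge\sigma^2M/576$, however close the contraction constant $c$ is to one. We also construct solvers, defined in terms of the optimum, that are asymptotically optimal as $c\to0$. When $N$ is even and the optimum is interior, the largest number of coordinates that a solver can leave unchanged at every step is $(\frac14+O(c))c^2N+O(1)$ for the original condition and $(\frac34+O(c))c^2N+O(1)$ for the max form.

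**Keywords.** Fuzzy Support Vector Machines, Kikkawa-Suzuki Contractions, Multi-valued Operators, Sequential Minimal Optimisation, Working Sets, Lower Bounds.

## 1. Introduction

The FSVM of Lin and Wang [6] gives each training point a membership that caps its dual variable. In practice the dual is solved by decomposition: each step changes the variables in a small working set and freezes the rest. Platt's SMO [8] uses working sets of size two.

Chaudhary [2] studied the FSVM dual through fixed point theory. For a positive definite kernel matrix, he showed that a projected gradient step with a tolerance is a Nadler contraction [7], and derived Ulam-Hyers stability from this. Such a step may change every variable. To reach solvers such as SMO, he proposed the condition of Kikkawa and Suzuki [5], a multi-valued counterpart of Suzuki's condition [11]. His Remark 3.8 leaves two questions open. Do SMO-type steps fit this framework? What does its threshold function $\eta(c)$ mean for a solver?

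The proposal is plausible. The condition asks nothing of two points whose distance is small compared with their step lengths, so it permits the jumps caused by a change of working set. Multi-valued operators have still more freedom, because a step on one working set may be matched by a step on another. An argument based on discontinuity therefore does not settle the question.

We prove three results. None depends on the kernel.

First, the steps of a Kikkawa-Suzuki contraction must approximate every feasible direction at a fixed point. With constant $c$ and threshold $\eta$, the tangent of the angular error is at most

$$\kappa(c,\eta)=\frac{c\eta}{1+\eta\sqrt{1-c^2}}. \tag{1.1}$$

Sparse vectors approximate flat ones poorly, so working sets must be large (Theorem 3.4 and Corollary 3.5). At the usual thresholds and an interior fixed point, they remain of linear size for every choice of inner product (Corollary 3.6).

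Second, the definition in [2] is weaker than that in [5], since it also allows step lengths on the right-hand side. We show that step lengths cannot grow quickly along a flat direction. This gives a lower bound for that definition which is linear in $\sigma^2M$ and uniform in $c$ (Theorem 3.8).

Third, we construct solvers that freeze a fixed fraction of the variables (Theorem 3.10). For even $N$ and an interior optimum, they match our bounds asymptotically (Theorem 3.12). Under the original condition, the best frozen fraction for large $N$ is $(c\eta/(1+\eta))^2$, up to a relative error $O(c\sqrt\eta)$. This gives the threshold a concrete meaning.

The closest earlier results that we know are positive and concern other notions of contraction. Vlatakis-Gkaragkounis and Xiong [12, Proposition B.2] show that complete coordinate sweeps on a positive definite quadratic form a Nadler contraction in the energy metric. A sweep may change all the coordinates. Combettes and Pesquet [4] prove mean-square linear convergence of random block updates, and Chen, Fan and Lin [3] prove linear convergence of SMO under nondegeneracy assumptions. In gradient compression, the error of sparse approximation is a standard tool [10], and covering arguments give lower bounds [9]. Those are statements about one vector at a time. We know of no earlier bound on working set size under a Suzuki-type condition on pairs of points.

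Section 2 gives the definitions and Section 3 the proofs. Section 4 evaluates the bounds, and Section 5 lists what remains open.

## 2. Mathematical Preliminaries

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm and $d$ is its metric. We write $D(\alpha,A)$ for the distance from a point to a set, $H$ for the Hausdorff metric, and $\mathrm{CL}(X)$ for the non-empty closed subsets of $X$.

**2.1. The FSVM feasible region.** Fix labels $y\in\{-1,1\}^N$, a penalty $C>0$, and memberships $s\in[\sigma,1]^N$ with $\sigma>0$. The classes have sizes $N_+$ and $N_-$, and $M=\min\{N_+,N_-\}\ge1$. The FSVM dual minimises $\frac12\alpha^TQ\alpha-\mathbf 1^T\alpha$ over the polytope

$$X_s=\{\alpha\in\mathcal H:\ 0\le\alpha_i\le s_iC\},\qquad \mathcal H=\{\alpha\in\mathbb R^N:\ y^T\alpha=0\}.$$

The standard SVM is the case $s=\mathbf 1$. A point is *interior* if all the box inequalities are strict. Interior optima occur: for $Q=I$, balanced classes and $\sigma C>1$, the optimum is $\mathbf 1$.

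A vector $u\neq0$ is a *feasible direction* at $\alpha$ if $\alpha+tu\in X_s$ for some $t>0$. Let $\nu(\alpha)$ be the largest number of non-zero entries in a feasible direction at $\alpha$ whose entries lie in $\{0,\pm1\}$.

**2.2. Multi-valued operators and working sets.** Let $T:X_s\to\mathrm{CL}(X_s)$. Its values are compact, so nearest points exist. A *step* is a pair $(\alpha,\alpha')$ with $\alpha'\in T(\alpha)$, and its *displacement* is $h=\alpha-\alpha'$. The length of a shortest step from $\alpha$ is

$$\delta(\alpha)=D(\alpha,T(\alpha)).$$

**Definition 2.1 (Sparse Operators and Solvers).** For an integer $q\ge1$, the operator $T$ is *$q$-sparse* if every displacement has at most $q$ non-zero entries. It is a *solver for* $\alpha^*$ if $T(\alpha^*)=\{\alpha^*\}$ and it has no other fixed point.

The definition allows any selection rule, any treatment of ties, and exact or inexact solution of the subproblems. One SMO step is 2-sparse, and $j$ consecutive steps are $2j$-sparse.

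**2.3. Kikkawa-Suzuki conditions.** Throughout, $0<c<1$ and $0<\eta\le1$.

**Definition 2.2 (Original Form and Max Form).** The operator $T$ satisfies $\mathrm{KS}(c,\eta)$ if, for all $\alpha,\beta$,

$$\eta\,\delta(\alpha)\le d(\alpha,\beta)\ \Longrightarrow\ H(T(\alpha),T(\beta))\le c\,d(\alpha,\beta).$$

It satisfies $\mathrm{KS}_{\max}(c,\eta)$ if, for all $\alpha,\beta$,

$$\eta\,\delta(\alpha)\le d(\alpha,\beta)\ \Longrightarrow\ H(T(\alpha),T(\beta))\le c\max\{d(\alpha,\beta),\delta(\alpha),\delta(\beta)\}.$$

The first condition is that of [5], where $\eta=1/(1+c)$. The second is Definition 2.7 of [2], where $\eta=1$ for $c\le1/2$ and $\eta=1/(1+c)$ for larger $c$. We call these choices the *usual thresholds*. For both of them,

$$\kappa(c,\eta)<\tfrac12. \tag{2.1}$$

Indeed, $\eta=1/(1+c)$ gives $\kappa=c/(1+c+\sqrt{1-c^2})<c/2$, while $\eta=1$ and $c\le1/2$ give $\kappa\le2-\sqrt3$.

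## 3. Core Theoretical Contribution

**3.1. Foundational lemmas.** The first two lemmas provide room to move inside $X_s$. The third produces sparse steps.

**Lemma 3.1 (Room Near a Point).** *Let $\alpha^*,a\in X_s$. There is a neighbourhood $U$ of $\alpha^*$ such that $p+\lambda(a-\alpha^*)\in X_s$ for all $p\in U\cap X_s$ and $0\le\lambda\le1/2$.*

*Proof.* Adding $\lambda(a-\alpha^*)$ preserves the equality constraint and every inequality that is tight at $\alpha^*$. Each remaining inequality keeps at least half its slack at $\alpha^*+\lambda(a-\alpha^*)$, so it still holds when $p$ is close to $\alpha^*$. □

**Lemma 3.2 (Flat Feasible Directions).** *Let $\alpha\in X_s$.*

(i) *We have $\nu(\alpha)\ge2\sigma M$. If $s=\mathbf 1$ and $N_+=N_-$, then $\nu(\alpha)=N$.*

(ii) *If $\alpha$ is interior, then $\nu(\alpha)=2\lfloor N/2\rfloor$.*

(iii) *If $N\ge3$, there is a feasible direction $u$ supported on three indices, on which $(y_iu_i)=\pm(2,-1,-1)$.*

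*Proof.* As in [3], let $I_{\rm up}$ and $I_{\rm low}$ be the sets of indices at which $y_i\alpha_i$ can increase and decrease, respectively, within the box. Their union contains every index.

Suppose $j$ positive points are below their caps and $l$ negative points have $\alpha_i>0$. The equality constraint gives $(N_+-j)\sigma\le l$. Hence $|I_{\rm up}|=j+l\ge\sigma N_+$. Similarly, $|I_{\rm low}|\ge\sigma N_-$.

Put $k=\min\{|I_{\rm up}|,|I_{\rm low}|,\lfloor N/2\rfloor\}$. There are disjoint sets $A\subseteq I_{\rm up}$ and $B\subseteq I_{\rm low}$ of size $k$. The vector equal to $y_i$ on $A$, to $-y_i$ on $B$, and to zero elsewhere is feasible. Thus $\nu\ge2k$. The equality constraint makes $\nu$ even, and (i) and (ii) follow.

For (iii), both index sets are non-empty. If one has at least three elements, choose an index in the other set and two further indices in this one. Otherwise one set has exactly two elements, and the other contains a third index. □

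**Lemma 3.3 (Coordinate Mixing).** *Let $\beta,b\in X_s$, let $p^1,p^2\in\mathbb R^N$, and let $0\le\mu\le1$. There is a point $\beta'\in X_s$ that agrees with $\beta$ in at least $\mu N-3$ coordinates and satisfies*

$$\|\beta'-p^j\|^2\le\mu\|\beta-p^j\|^2+(1-\mu)\|b-p^j\|^2,\qquad j=1,2.$$

*Proof.* We use the standard rounding argument from linear algebra, as in [1]. Consider the vectors $\pi\in[0,1]^N$ satisfying the three equations

$$\sum_i\pi_iy_i(\beta_i-b_i)=0,\qquad \sum_i(\pi_i-\mu)\big[(\beta_i-p^j_i)^2-(b_i-p^j_i)^2\big]=0\quad(j=1,2).$$

They form a polytope containing $\mu\mathbf 1$. Choose a vertex that maximises $\sum_i\pi_i$. It has at most three fractional entries, so at least $\mu N-3$ entries equal one.

Put $\beta_i'=\pi_i\beta_i+(1-\pi_i)b_i$. This point lies in the box, and the first equation puts it in $\mathcal H$. Convexity of the square and the other two equations give the inequalities. □

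**3.2. Directions of a Kikkawa-Suzuki contraction.** Fix $\alpha^*\in T(\alpha^*)$ and a unit feasible direction $u$ at $\alpha^*$. Define

$$\phi_*(u)=\liminf\angle(\alpha-\alpha',u),$$

where the lower limit is over steps with $\alpha\ne\alpha'$ and $(\alpha,\alpha')\to(\alpha^*,\alpha^*)$. If there is no such sequence of steps, put $\phi_*(u)=\pi$.

We will repeatedly use an elementary fact. For $t>0$ and $\gamma<1$,

$$\|tu-g\|\le\gamma t\quad\Longrightarrow\quad g\ne0\ \text{ and }\ \angle(g,u)\le\arcsin\gamma. \tag{3.1}$$

**Theorem 3.4 (Direction Theorem).** *Let $T$ satisfy $\mathrm{KS}(c,\eta)$, and let $\alpha^*$ be a fixed point. Then*

$$\phi_*(u)\le\arctan\kappa(c,\eta)$$

*for every unit feasible direction $u$ at $\alpha^*$. The same holds when lengths and angles come from any inner product. The condition need only hold for points near $\alpha^*$.*

*Proof.* Take a step $(\alpha,\alpha')$ near $(\alpha^*,\alpha^*)$, with displacement $h$. For small $t>0$, Lemma 3.1 gives

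$$\beta=\alpha'+tu\in X_s,\qquad \beta-\alpha=tu-h.$$

Suppose $\|tu-h\|\ge\eta\|h\|$. Since $\delta(\alpha)\le\|h\|$, there is $\beta'\in T(\beta)$ within $c\|tu-h\|$ of $\alpha'$. Its displacement $h'=\beta-\beta'$ therefore satisfies

$$\|tu-h'\|\le c\,\|tu-h\|. \tag{3.2}$$

First take $\alpha=\alpha'=\alpha^*$ and let $t\to0$. By (3.1), $\phi_*\le\arcsin c<\pi/2$.

Now suppose that $k=\tan\phi_*$ exceeds $\kappa$. Put

$$\xi=1+\eta\sqrt{1-c^2},\qquad \tau=\frac{\xi}{\cos\phi_*},\qquad \ell^2=(\xi-1)^2+\xi^2k^2,\quad \ell>0.$$

Our supposition says that $\xi k>c\eta$. Consequently $\ell>\eta$, and

$$\xi^2k^2-c^2\ell^2=(1-c^2)(\xi^2k^2-c^2\eta^2)>0. \tag{3.3}$$

Choose steps tending to $(\alpha^*,\alpha^*)$ whose displacements $h_n\ne0$ have angles tending to $\phi_*$. Set $t_n=\tau\|h_n\|$. Then

$$\frac{\|t_nu-h_n\|^2}{\|h_n\|^2}\longrightarrow\tau^2-2\tau\cos\phi_*+1=\ell^2>\eta^2.$$

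So (3.2) applies for large $n$. It produces new steps, again tending to $(\alpha^*,\alpha^*)$, and (3.3) gives

$$\limsup_n\frac{\|t_nu-h_n'\|}{t_n}\le\frac{c\ell}{\tau}<\frac{\xi k}{\tau}=\sin\phi_*.$$

By (3.1), their angles with $u$ have upper limit less than $\phi_*$. This contradicts the definition of $\phi_*$. □

**Corollary 3.5 (Working Sets under the Original Condition).** *Let $T$ be $q$-sparse, satisfy $\mathrm{KS}(c,\eta)$, and have a fixed point $\alpha^*$. Then*

$$q\ge\frac{\nu(\alpha^*)}{1+\kappa(c,\eta)^2}. \tag{3.4}$$

*At the usual thresholds, $q>8\sigma M/5$, and $q>4N/5$ for the standard SVM with balanced classes. At these thresholds, $q\ge3$ on every instance with $N\ge3$.*

*Proof.* Normalise a direction attaining $\nu=\nu(\alpha^*)$. By Cauchy-Schwarz, its angle $\phi$ with any non-zero displacement satisfies $\cos^2\phi\le q/\nu$. Theorem 3.4 gives (3.4). The next two bounds follow from (2.1) and Lemma 3.2(i).

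If $q\le2$, every displacement is a multiple of some $y_ie_i-y_je_j$. Its angle with the direction in Lemma 3.2(iii) has cosine at most $\sqrt3/2$. Theorem 3.4 would then give $\kappa\ge1/\sqrt3$, contrary to (2.1). □

One might try the energy norm instead, since exact block minimisation is natural in that norm.

**Corollary 3.6 (Arbitrary Inner Products).** *Let $T$ be $q$-sparse and have an interior fixed point. If it satisfies $\mathrm{KS}(c,\eta)$ at a usual threshold, in the metric of some inner product, then $q>N/6$.*

*Proof.* Suppose $q\le N/6$. For each set $B$ of $q$ indices, let $E_B$ be the subspace of $\mathcal H$ supported on $B$. It has dimension $q-1$.

Let $g$ be a standard Gaussian vector in $\mathcal H$ for the given inner product. Write $g_B$ and $g_B^\perp$ for its components in $E_B$ and orthogonal to $E_B$. Every non-zero vector of $\mathcal H$ is a feasible direction. By Theorem 3.4 and (2.1), some $B$ therefore satisfies $\|g_B^\perp\|^2\le\frac14\|g_B\|^2$.

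For a fixed $B$, this event has probability at most

$$\mathbb E\exp\big(\tfrac38\|g_B\|^2-\tfrac32\|g_B^\perp\|^2\big)=2^{q-1}\,2^{-(N-q)}.$$

Thus $\binom Nq4^q\ge2^{N+1}$. But the entropy bound gives $\binom Nq\le2^{0.651N}$, and $4^q\le2^{N/3}$. This is a contradiction. □

**Remark 3.7 (Tolerance Balls).** The operator in [2] surrounds a step by a ball of radius $\epsilon_{\rm tol}$. Near an interior fixed point, this does not help a sparse method.

Let $S:X_s\to X_s$ be $q$-sparse, fix an interior point $\alpha^*$, and be continuous there. Let $\epsilon_{\rm tol}>0$ be smaller than the distance from $\alpha^*$ to the relative boundary of $X_s$. Put

$$T(\alpha)=\{\beta\in X_s:\|\beta-S(\alpha)\|\le\epsilon_{\rm tol}\}.$$

Near $\alpha^*$ we have $\delta=0$ and $H(T(\alpha),T(\beta))=\|S(\alpha)-S(\beta)\|$. Either condition for $T$ then makes $S$ a $c$-contraction near $\alpha^*$. Applying (3.4) locally to $S$ and letting $\eta\to0$ gives $q\ge2\lfloor N/2\rfloor$.

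**3.3. Working sets under the max form.** For $\mathrm{KS}_{\max}$, the preceding proof breaks down if $\delta(\beta)$ is much larger than $d(\alpha,\beta)$. We assume no continuity of $\delta$, so we must derive the necessary control from the condition itself.

**Theorem 3.8 (Working Sets under the Max Form).** *Let $T$ be $q$-sparse, satisfy $\mathrm{KS}_{\max}(c,\eta)$, and have a fixed point $\alpha^*$. Then*

$$q\ge(1-c^2)\,\nu(\alpha^*) \tag{3.5}$$

*and, independently of $c$ and $\eta$,*

$$q\ge\frac{\operatorname{diam}(X_s)^2}{1152\,C^2}\ge\frac{\sigma^2M}{576}. \tag{3.6}$$

*Proof.* For (3.5), let $u$ be a normalised direction attaining $\nu(\alpha^*)$, and put $\beta=\alpha^*+tu$ for small $t>0$. Since $\delta(\alpha^*)=0$, some displacement $h$ at $\beta$ satisfies

$$\|tu-h\|\le c\max\{t,\delta(\beta)\}\le c\max\{t,\|h\|\}.$$

In particular $h\ne0$. If $\phi=\angle(h,u)$, the left side is at least $\max\{t,\|h\|\}\sin\phi$. Hence $1-c^2\le\cos^2\phi\le q/\nu(\alpha^*)$.

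We turn to (3.6). The set $X_s$ contains zero and a vector equal to $\sigma C$ on $M$ points of each class. Thus $\operatorname{diam}(X_s)^2\ge2M\sigma^2C^2$, which is the second inequality.

Choose $a\in X_s$ with $\rho=\|a-\alpha^*\|\ge\operatorname{diam}(X_s)/2$. Put

$$u=\frac{a-\alpha^*}{\rho},\qquad \omega=\frac{\sqrt{2q}\,C}{\rho}.$$

It suffices to prove $\omega\ge1/12$, so suppose $\omega<1/12$. Since $\|u\|_\infty\le C/\rho$,

$$|\langle u,g\rangle|\le\omega\|g\|\quad\text{whenever $g$ has at most $2q$ non-zero entries.} \tag{3.7}$$

Also, $\delta\le\sqrt q\,C\le\omega\rho$ everywhere.

*Step 1: distant points on a line have similar step lengths.* Suppose $\beta_2-\beta_1=tu$, where $t>0$ and $t\ge\max\{\delta(\beta_1),\delta(\beta_2)\}$. We claim that

$$|\delta(\beta_1)-\delta(\beta_2)|\le2\omega t. \tag{3.8}$$

The condition gives $H(T(\beta_1),T(\beta_2))\le t$. Let $h_1$ be a shortest displacement at $\beta_1$. There is a displacement $h_2$ at $\beta_2$ such that $g=h_2-h_1$ satisfies $\|tu-g\|\le t$. Expanding the square and using (3.7),

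$$\|g\|^2\le2t\langle u,g\rangle\le2\omega t\|g\|.$$

Thus $\delta(\beta_2)\le\delta(\beta_1)+2\omega t$. The reverse inequality follows in the same way, with $-u$ in place of $u$.

*Step 2: step lengths cannot grow quickly along the line.* Take $U$ from Lemma 3.1 and $p\in U\cap X_s$. Put $f(t)=\delta(p+tu)$ for $0\le t\le\rho/2$. We claim that

$$f(t)\le\frac{f(0)}{4\omega}+\frac t2. \tag{3.9}$$

Call $t$ *bad* if this fails. If there are bad values, let $R$ be the supremum of $f$ over them. Then $0<R\le\omega\rho$.

Fix a bad $t$. We have

$$\frac{f(0)}{4\omega}+\frac t2<R, \tag{3.10}$$

so $f(0)<R$ and $t<2R$. The number $t_2=t+2R$ is less than $4R<\rho/3$. If $t_2$ is bad, then $f(t_2)\le R$. If it is not, (3.9) at $t_2$ and (3.10) give $f(t_2)<2R$.

In either case, (3.8) applies to both pairs of parameters $(0,t_2)$ and $(t,t_2)$. With (3.10), it yields

$$f(t)\le f(0)+2\omega(t+2R)+4\omega R<12\omega R.$$

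Taking the supremum over bad $t$ gives $R\le12\omega R$, a contradiction. This proves (3.9).

*Step 3: improving the angle.* Let $(\alpha,\alpha')$ be a step with displacement $h$. Since $\eta\delta(\alpha)\le\|h\|$,

$$\delta(\alpha')\le H(T(\alpha),T(\alpha'))\le c\max\{\|h\|,\delta(\alpha')\}.$$

Hence $\delta(\alpha')\le\|h\|$.

Suppose that $\alpha'\in U$, that $0<t\le\rho/2$, and that $\|h\|\le\omega t$. Put $\beta=\alpha'+tu$. By (3.9), $\delta(\beta)\le3t/4$. On the other hand,

$$d(\alpha,\beta)=\|tu-h\|\ge(1-\omega)t\ge\max\{\delta(\alpha),\delta(\beta)\}.$$

The maximum in $\mathrm{KS}_{\max}$ therefore equals $d(\alpha,\beta)$, and (3.2) holds for some displacement $h'$ at $\beta$.

Starting from $\alpha=\alpha'=\alpha^*$ and letting $t\to0$ gives $\phi_*(u)\le\arcsin c<\pi/2$. Now choose steps tending to $(\alpha^*,\alpha^*)$ with displacements $h_n\ne0$ and angles $\phi_n\to\phi_*$. For large $n$, set $t_n=\|h_n\|/\cos\phi_n$. Then $t_n\to0$, and (3.7) gives $\|h_n\|\le\omega t_n$.

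Since $\|t_nu-h_n\|=t_n\sin\phi_n$, (3.1) and (3.2) produce steps tending to $(\alpha^*,\alpha^*)$ with angles at most $\arcsin(c\sin\phi_n)$. Hence $\sin\phi_*\le c\sin\phi_*$, and so $\phi_*=0$. But (3.7) gives $\cos\phi_*\le\omega$. This contradiction proves (3.6). □

For SMO itself, a direct argument applies to much smaller training sets.

**Proposition 3.9 (SMO under the Max Form).** *If $\sigma^2M>9$, no 2-sparse operator on $X_s$ satisfies $\mathrm{KS}_{\max}(c,\eta)$, for any $c$ and $\eta$.*

*Proof.* Suppose $T$ does. Let $\bar t$ be the supremum of $\|h\|_\infty$ over all displacements. The identity map fails the condition, so $0<\bar t\le C$. Also, $\delta\le\sqrt2\,\bar t$ everywhere. Put

$$K=M-3-2/\sigma>4/\sigma^2,\qquad \rho_0=\sigma C\sqrt{K/2}>\sqrt2\,C.$$

Choose a displacement $h=t(y_ie_i-y_je_j)$ at some $\alpha$, with $t\rho_0/C\ge\sqrt2\,\bar t$.

Consider the slice of $X_s$ on which coordinates $i$ and $j$ equal those of $\alpha$. Their contribution to the equality constraint is at most $2C$ in absolute value. It can be cancelled using at most $\lceil2/\sigma\rceil$ other coordinates. At least $K$ unused coordinates remain in each class. Setting equally many of them in each class to $\sigma C$, or setting them all to zero, shows that the slice has diameter at least $2\rho_0$. So it contains a point $a$ with $\|a-\alpha\|\ge\rho_0$.

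Put $z=(t/C)(a-\alpha)$ and $\beta=\alpha+z\in X_s$. Then $\|z\|\ge\sqrt2\,\bar t\ge\max\{\delta(\alpha),\delta(\beta)\}$. The condition gives a displacement $h'$ at $\beta$ with

$$\|z+h-h'\|\le c\|z\|.$$

However, $z$ and $h$ have disjoint supports, and $\|z+h\|_\infty\le t$. Changing two coordinates of $z+h$ therefore leaves a squared norm of at least $(\|z\|^2+2t^2)-2t^2=\|z\|^2$. This is a contradiction. □

The proofs of (3.6) and Proposition 3.9 use only that each class contains $M$ points of membership at least $\sigma$. Outliers with smaller memberships can be ignored when choosing $M$ and $\sigma$.

**3.4. Solvers that freeze coordinates.** We now show that a fixed fraction of the coordinates can be frozen on every instance, apart from a loss of three coordinates. Put

$$r_0=c\sqrt{\frac{\eta}{2+\eta}},\qquad \mu_1=\left(\frac{c\eta}{(1+\eta)(1+2r_0)}\right)^2,\qquad \mu_2=\frac{3c^2}{4(1+2c)^2}. \tag{3.11}$$

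**Theorem 3.10 (Existence of Sparse Contractions).** *Let $\alpha^*$ be any point of $X_s$, for example a dual optimum.*

(a) *There is a solver for $\alpha^*$ that satisfies $\mathrm{KS}(c,\eta)$ and leaves at least $\mu_1N-3$ coordinates unchanged in every step.*

(b) *There is a solver for $\alpha^*$ that satisfies $\mathrm{KS}_{\max}(c,\eta)$ and leaves at least $\mu_2N-3$ coordinates unchanged in every step.*

*Proof.* Write $|\alpha|=\|\alpha-\alpha^*\|$. For parameters $\Lambda>1$ and $0<r<1$, put $\theta=r\sqrt{1-\Lambda^{-2}}$ and define

$$T(\alpha)=\{\alpha'\in X_s:\ |\alpha'|\le r|\alpha|,\ \ \alpha'_i=\alpha_i\text{ for at least }\theta^2N-3\text{ indices}\}.$$

These sets are closed. They are non-empty by Lemma 3.3, applied with $b=p^1=p^2=\alpha^*$ and $\mu=\theta^2$. Moreover $T(\alpha^*)=\{\alpha^*\}$ and

$$\delta(\alpha)\ge(1-r)|\alpha|, \tag{3.12}$$

so $T$ is a solver for $\alpha^*$.

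Fix $\alpha'\in T(\alpha)$ and $\beta\in X_s$. Put $P=|\alpha|$ and $R=|\beta|$. Choose $b$ on the segment from $\alpha^*$ to $\alpha'$ with $|b|=\min\{|\alpha'|,rR/\Lambda\}$. Apply Lemma 3.3 with $p^1=\alpha^*$, $p^2=\alpha'$ and $\mu=\theta^2$. The resulting point $\beta'$ lies in $T(\beta)$, because

$$|\beta'|^2\le\theta^2R^2+r^2R^2/\Lambda^2=r^2R^2.$$

It also satisfies

$$\|\beta'-\alpha'\|^2\le\theta^2(R+rP)^2+r^2(P-R/\Lambda)_+^2.$$

The triangle inequality in $\mathbb R^2$ now gives

$$D(\alpha',T(\beta))\le F(P,R)+\theta rP,\qquad F(P,R)=\sqrt{\theta^2R^2+r^2(P-R/\Lambda)_+^2}. \tag{3.13}$$

The function $F$ is convex and positively homogeneous on the non-negative quadrant.

(a) Take $\Lambda=1+\eta$ and $r=r_0/(1+2r_0)$. Then $\theta^2=\mu_1$. Suppose $\alpha\ne\beta$ and the premise of $\mathrm{KS}$ holds for the pair in either order. Put $e=d(\alpha,\beta)/(\eta(1-r))$. By (3.12) and the triangle inequality,

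$$\min\{P,R\}\le e,\qquad |P-R|\le\eta e.$$

Thus $(P,R)/e$ lies in the convex hull of $(0,0)$, $(\eta,0)$, $(0,\eta)$, $(\Lambda,1)$ and $(1,\Lambda)$. At the non-zero vertices,

$$F(\Lambda,1)=F(1,\Lambda)=\theta\Lambda,\qquad F(\eta,0)=r\eta\le\theta\Lambda,\qquad F(0,\eta)=\theta\eta\le\theta\Lambda.$$

Hence $F(P,R)\le\theta\Lambda e$, and also $P\le\Lambda e$. Applying (3.13) in both directions gives

$$H(T(\alpha),T(\beta))\le\theta\Lambda(1+r)e=\frac{c\,(1+3r_0)}{(1+2r_0)(1+r_0)}\,d(\alpha,\beta)\le c\,d(\alpha,\beta).$$

(b) Take $\Lambda=2$ and $r=c/(1+2c)$. Then $\theta^2=\mu_2$. Since $F(1,0)=F(1,1)=r$ and $F(0,1)=\theta\le r$, convexity gives $F(P,R)\le r\max\{P,R\}$. By (3.12) and (3.13), every pair satisfies

$$H(T(\alpha),T(\beta))\le\frac{r(1+r)}{1-r}\max\{\delta(\alpha),\delta(\beta)\}.$$

The coefficient is $c(1+3c)/((1+2c)(1+c))\le c$. □

These operators are defined using $\alpha^*$. They establish sharpness and are not proposed as training algorithms.

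**3.5. Sharp asymptotics.** For small $c$, (3.5) allows a frozen fraction of $c^2$, whereas Theorem 3.10(b) achieves about $\frac34c^2$. The latter is correct for solvers. The reason is that the errors left by successive frozen sets accumulate.

**Proposition 3.11 (Accumulation Bound).** *Let $N$ be even, let $c\le1/5$, and let $\alpha^*$ be interior. Suppose $T$ is $(N-m)$-sparse, satisfies $\mathrm{KS}_{\max}(c,\eta)$, and has $T(\alpha^*)=\{\alpha^*\}$. Then*

$$m\le\tfrac34c^2N\,(1+7c+4/N)^2.$$

*Proof.* Translate and rescale so that $\alpha^*=0$ and the domain contains the ball of radius two in $\mathcal H$. This preserves the condition and the sparsity.

For $\beta'\in T(\beta)$, comparison with zero gives $\|\beta'\|\le c\max\{\|\beta\|,\delta(\beta)\}$. Also $\delta(\beta)\le\|\beta\|+\|\beta'\|$. It follows that $\delta(\beta)\le\|\beta\|/(1-c)$. Put $L=(1+c)/(1-c)\le1+5c/2$. Then

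$$\|\beta\|\le1+c\quad\Longrightarrow\quad\delta(\beta)\le L\ \text{ and }\ \|\beta'\|\le cL\le2c. \tag{3.14}$$

Choose $u_0\in\mathcal H$ with all entries $\pm N^{-1/2}$. Reversing $j$ positive and $j$ negative entries of $(y_iu_{0,i})$ gives another such vector, at distance $\sqrt{8j/N}$. Here $0\le j\le N/2$. Since $1\le L+2c<2$, we can choose such a vector $u_1$ with

$$L+2c\le\|u_0-u_1\|\le L+2c+4/N.$$

Put $L_1=L+4c+4/N$ and $a_0=0$. For $k\ge1$ we define

$$\beta_k=u_{k\bmod2}+\tfrac12a_{k-1}$$

and choose $a_k\in T(\beta_k)$. Whatever the choices, induction and (3.14) give $\|\beta_k\|\le1+c$, $\delta(\beta_k)\le L$ and $\|a_k\|\le cL\le2c$. Thus, for $k\ge2$,

$$L\le d(\beta_k,\beta_{k-1})\le L_1.$$

Starting from any $a_1\in T(\beta_1)$, the condition therefore lets us choose each later $a_k$ with $\|a_k-a_{k-1}\|\le cL_1$.

The vectors $a_k$ and $\beta_k$ agree in at least $m$ coordinates. In each of these, $a_k-\frac12a_{k-1}$ has absolute value $N^{-1/2}$. Hence

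$$\frac mN\le\|a_k-\tfrac12a_{k-1}\|^2=\tfrac12\|a_k\|^2-\tfrac14\|a_{k-1}\|^2+\tfrac12\|a_k-a_{k-1}\|^2.$$

Average over $2\le k\le n$ and let $n\to\infty$. This gives

$$\frac mN\le\tfrac14c^2L^2+\tfrac12c^2L_1^2\le\tfrac34c^2L_1^2.$$

Finally, $L_1\le1+7c+4/N$. □

**Theorem 3.12 (The Optimal Number of Frozen Coordinates).** *Let $N$ be even and let $\alpha^*$ be an interior optimum. Let $m_{\rm KS}$ and $m_{\max}$ be the largest integers $m$ for which an $(N-m)$-sparse solver for $\alpha^*$ satisfies $\mathrm{KS}(c,\eta)$ and $\mathrm{KS}_{\max}(c,\eta)$, respectively. Then*

$$\mu_1N-3\le m_{\rm KS}\le\frac{\kappa^2}{1+\kappa^2}N,\qquad \mu_2N-3\le m_{\max}\le c^2N. \tag{3.15}$$

*With absolute implied constants,*

$$m_{\rm KS}=\big(1+O(c\sqrt\eta)\big)\left(\frac{c\eta}{1+\eta}\right)^2N+O(1),$$

$$m_{\max}=\big(\tfrac34+O(c)\big)c^2N+O(1).$$

*In particular, $m_{\rm KS}=(\frac14+O(c))c^2N+O(1)$ at the usual thresholds.*

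*Proof.* Here $\nu(\alpha^*)=N$, so (3.15) follows from Theorem 3.10, (3.4) and (3.5).

We have $r_0\le c\sqrt\eta$. Since $\sqrt{1-c^2}\ge1-c^2$, we also have

$$\kappa\le\frac{c\eta}{1+\eta}(1+\eta c^2).$$

These estimates give the formula for $m_{\rm KS}$. The formula for $m_{\max}$ follows from (3.15) and Proposition 3.11 when $c\le1/5$, and from (3.15) alone otherwise. The usual thresholds satisfy $\eta=1-O(c)$, which gives the last assertion. □

## 4. Numerical Illustration

The numbers in this section are evaluations of the proved formulas. No experiments are involved.

Table 1 gives the coefficients of $N$ in the bounds on $m_{\rm KS}$ in (3.15). Lower bounds are rounded down and upper bounds up.

TABLE 1. Fraction of coordinates that can be frozen, for $\eta=1/(1+c)$

| $c$ | Attainable: $\mu_1$ | Upper bound: $\kappa^2/(1+\kappa^2)$ |
|---|---|---|
| 0.01 | $2.41\times10^{-5}$ | $2.48\times10^{-5}$ |
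| 0.1 | 0.00183 | 0.00228 |
| 0.5 | 0.0177 | 0.0428 |
| 0.9 | 0.0290 | 0.130 |
| $\to1$ | 0.0309 | 0.2 |

The bounds also apply to the standard SVM benchmarks in [2], using only their class sizes. For Iris, with 50 points in each class, the original condition at a usual threshold requires $q\ge81$. For Breast Cancer, with classes of sizes 357 and 212, it requires $q\ge340$. In both cases Proposition 3.9 excludes SMO under the max form as well.

## 5. Conclusion

Theorem 3.4 shows that the Kikkawa-Suzuki condition limits the angular error of the available steps. At the usual thresholds, this excludes single SMO steps on every instance with at least three training points. Theorem 3.8 shows that the max form of [2] still requires working sets of size proportional to $\sigma^2M$. For even $N$ and an interior optimum, Theorem 3.12 determines how many variables can be frozen, with sharp leading constants as $c\to0$.

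These results do not affect the convergence of SMO or the contraction theorem for projected gradient steps in [2]. They show that the proposed extension to small working sets needs a different argument, such as one based on complete sweeps, averaging, or descent.

We have not determined the exact frozen fraction for fixed $c$ at the usual thresholds. For the original condition, its limit as $c\to1$ for large even $N$ and an interior optimum is only located between $0.0309$ and $0.2$. The constant 576 in Theorem 3.8 has not been optimised. Norms that do not come from an inner product also remain untreated.
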